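# The Multi-State Perfect Phylogeny Problem with Missing Data: A Short Proof of the Minimal Separator Theorem via Chordless Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The **Missing-Data (MD) Problem** asks whether the blank entries of a matrix of $k$-state characters can be filled, using only the $k$ permitted states, so that the matrix has a perfect phylogeny. Gusfield showed that this is possible exactly when the partition intersection graph has a family of pairwise parallel legal minimal separators that crosses every illegal minimal separator. His proof rests on Buneman's theorem, on clique-trees, and on the Parra–Scheffler characterization of minimal triangulations.

We give a short proof that uses none of these results. Its main step is an observation about chordless paths, which lets us add one separator to a parallel family and serves in both directions of the theorem. The proof holds for every $k$ and every pattern of missing entries. It also yields Gusfield's second characterization, in terms of mono-chromatic pairs.

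**Keywords:** perfect phylogeny, missing data, partition intersection graph, minimal separators, chordless paths.

## 1 Introduction and Background

An instance of the **$k$-state Perfect Phylogeny Problem** is a matrix $M$ with $n$ rows, the *taxa*, and $m$ columns, the *characters*. Its entries, the *states*, come from $Z(k)=\{1,\dots,k\}$. A *perfect phylogeny* for $M$ is a tree $T$ whose vertices carry vectors from $Z(k)^m$, subject to two conditions:

- The leaves correspond one-to-one to the taxa, and each leaf carries the row of its taxon.
- For each character $c$ and each state $i$ that $c$ takes in $T$, the vertices having that state induce a subtree $T_c(i)$. This condition is called *convexity*.

The problem is NP-complete in general [3,13] and solvable in polynomial time for fixed $k$ [1]. Our subject is the following extension.

**The Missing-Data (MD) Problem:** Given $M$ with some entries left blank, decide whether the blanks can be filled from $Z(k)$ so that a perfect phylogeny exists.

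When they can, we say that $M$ itself has a perfect phylogeny.

Gusfield [9] characterized such matrices by the minimal separators of an associated graph (Theorems MSP and MSPN of that paper), and based an integer program on the characterization. His argument passes from phylogenies to chordal graphs through the theorems of Buneman [4] and Gavril [8]. It then passes from chordal graphs to separators through the theorem of Parra and Scheffler [12], which says that the minimal triangulations of a graph are exactly the graphs obtained by completing a maximal set of pairwise parallel minimal separators. Later separator-based work on perfect phylogeny [10] and on tree compatibility [15] takes the same route.

Here we go directly between phylogenies and separators. Section 2 contains the whole proof and depends on no outside result. Section 3 compares it with the earlier route and identifies the borrowed ideas.

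## 2 The MD Problem for Arbitrary $k$

The *partition intersection graph* $G=G(M)$ has a node $(c,i)$ whenever state $i$ appears among the known entries of column $c$. Two nodes are adjacent when some taxon exhibits both, so the known entries of each taxon form a clique. We write $V$ for the node set, and reserve "node" for $G$ and "vertex" for trees.

**Definition.** Two distinct nodes of the same character form a *mono-chromatic pair*. They are never adjacent in $G$. A set of nodes is *legal* if it contains no such pair, and *illegal* otherwise.

**Definition.** A set $K\subseteq V$ *separates* $a$ and $b$ if they lie in different components of $G-K$. If no proper subset of $K$ does so, $K$ is a *minimal $a,b$ separator*. A *minimal separator* is a minimal $a,b$ separator for some $a,b$. In particular, the empty set is a minimal separator when $G$ is disconnected.

**Definition.** For arbitrary $K,W\subseteq V$, we say that $K$ *crosses* $W$ if $W$ meets two components of $G-K$. A *parallel family* is a set $Q$ of minimal separators in which no member crosses another. The graph $G_Q$ is obtained from $G$ by making each member of $Q$ a clique.

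No set crosses itself or a clique of $G$. Separation refers to $G$ unless we name $G_Q$, and crossing always refers to $G$.

### 2.1 Enlarging a Parallel Family

We first need the familiar symmetry of crossing.

**Lemma 1 (cf. [12]).** *If a set $S$ crosses a minimal separator $K$, then $K$ crosses $S$.*

*Proof.* Let $K$ be a minimal $a,b$ separator, and let $A$ and $B$ be the components of $G-K$ containing $a$ and $b$. By minimality, each $x\in K$ is the only node of $K$ on some $a$–$b$ path, so $x$ has neighbors in both $A$ and $B$. Hence any two nodes of $K$ are joined by a path with interior in $A$, and by another with interior in $B$. A set that separates those two nodes must meet both $A$ and $B$. □

The next lemma is the main step. A path is *chordless* if no two non-consecutive nodes on it are adjacent.

**Lemma 2 (Enlargement).** *Let $Q$ be a parallel family. Suppose that a set $X$ separates $u$ and $v$ in $G_Q$, and that no member of $Q$ separates them in $G$. Then $X$ contains a minimal separator $S\notin Q$ of $G$ such that $Q\cup\{S\}$ is a parallel family.*

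*Proof.* Let $Y$ be the set of all nodes that lie on chordless $u$–$v$ paths of $G_Q$. We claim that no $K\in Q$ crosses $Y$.

At most one component of $G-K$ contains $u$ or $v$. Let $D$ be a component containing neither. Since $K$ crosses no member of $Q$, every edge of $G_Q$ that leaves $D$ ends in $K$. A $u$–$v$ path of $G_Q$ that visits $D$ therefore meets $K$ both before and after the visit. As $K$ is a clique of $G_Q$, that path has a chord. So $Y$ misses $D$, which proves the claim.

Every $u$–$v$ path of $G$ can be shortened, along chords, to a chordless $u$–$v$ path of $G_Q$. The shortened path lies in $Y$ and meets $X$. Thus $X\cap Y$ separates $u$ and $v$ in $G$, and it contains a minimal $u,v$ separator $S$, which by hypothesis is not in $Q$. No member of $Q$ crosses $S$, because $S\subseteq Y$. By Lemma 1, $S$ crosses no member of $Q$. □

### 2.2 Building a Tree from a Parallel Family

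**Definition.** Given a parallel family $Q$, a set of nodes is *uncrossed* if no member of $Q$ crosses it.

Cliques of $G$ and members of $Q$ are uncrossed, and so are their subsets.

**Lemma 3.** *Let $Q$ be a parallel family and $W\subseteq V$. There is a tree with an uncrossed set $B_t\subseteq W$ (a bag) at each vertex $t$, such that*

1. *every uncrossed subset of $W$ lies in some bag, and*
2. *for each $w\in W$, the vertices whose bags contain $w$ induce a subtree.*

*Proof.* We use induction on $|W|$. If $W$ is uncrossed, take a single vertex with bag $W$. Otherwise some $K\in Q$ crosses $W$. Choose a component $C$ of $G-K$ that meets $W$, and put
$$W_1=W\cap(C\cup K),\qquad W_2=W\setminus C.$$
Both are proper subsets of $W$, so each has a tree as required. The set $W_1\cap W_2=W\cap K$ is uncrossed, so it lies in a bag of each tree. Join the two corresponding vertices by an edge.

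Property 2 holds because a node that occurs in both trees occurs at both ends of the new edge. Property 1 holds because an uncrossed subset of $W$ lies in $W_1$ if it meets $C$, and in $W_2$ if it does not. □

### 2.3 The Characterization

In the following theorem, the equivalence of (a) and (b) is Gusfield's Theorem MSP, and the equivalence of (a) and (c) is his Theorem MSPN.

**Theorem 1 (MSP and MSPN) [9].** *For any $k$ and any matrix $M$ whose entries are missing or in $Z(k)$, the following are equivalent.*

- *(a) $M$ has a perfect phylogeny.*
- *(b) $G(M)$ has a parallel family of legal minimal separators such that each illegal minimal separator is crossed by some member.*
- *(c) $G(M)$ has a parallel family of legal minimal separators such that each mono-chromatic pair is separated by some member.*

*Proof.* **(c) ⇒ (b).** An illegal separator contains a mono-chromatic pair, and a member that separates this pair crosses it.

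**(b) ⇒ (c).** Extend the given family to a maximal parallel family $Q$. Every illegal minimal separator is crossed by a member of the given family, so all members of $Q$ are legal. A mono-chromatic pair $u,v$ is therefore non-adjacent in $G_Q$, and $X=V\setminus\{u,v\}$ separates it there. By Lemma 2 and maximality, some member of $Q$ separates $u$ and $v$.

**(a) ⇒ (c).** Let $T$ be a perfect phylogeny. For a node $w=(c,i)$ write $T_w=T_c(i)$, and for a vertex $t$ let $L_t=\{w\in V: t\in T_w\}$. Each $L_t$ is legal. Choose $Q$ maximal among the parallel families in which every member lies in some $L_t$. Then the members of $Q$ are legal. Also, each edge of $G_Q$ has both ends in some $L_t$: an edge of $G$ does so at a leaf, and an added edge does so by the choice of $Q$.

Let $u,v$ be a mono-chromatic pair. The subtrees $T_u$ and $T_v$ are disjoint, so they lie on opposite sides of some edge $st$ of $T$. Put $X=L_s\cap L_t$, which contains neither $u$ nor $v$. Along any $u$–$v$ path of $G_Q$, consecutive nodes have intersecting subtrees. The union of these subtrees is connected and includes $T_u$ and $T_v$, so one of them contains the edge $st$. The path therefore meets $X$.

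Thus $X$ separates $u$ and $v$ in $G_Q$. If no member of $Q$ separated them in $G$, Lemma 2 would enlarge $Q$ by a subset of $L_t$, contrary to maximality.

**(c) ⇒ (a).** Apply Lemma 3 to the given family, with $W=V$. The bags are uncrossed, so by (c) they are legal. Give vertex $t$ state $i$ for character $c$ whenever $(c,i)\in B_t$. No vertex receives two states for one character, and each state occupies a subtree.

Next fill in the vectors, one character at a time. While some vertex without a state has a neighbor with one, copy the state from that neighbor. If the character has no known entries, use state 1 everywhere. This preserves convexity and uses only states in $Z(k)$.

The clique of each taxon is uncrossed, so it lies in some bag $B_t$. Attach to $t$ a new leaf for that taxon, carrying the same vector as $t$. This vector agrees with the known entries of the taxon and supplies the missing ones. Finally, keep only the smallest subtree containing the $n$ new leaves. Convexity survives because the intersection of two subtrees is connected or empty, so the result is a perfect phylogeny for $M$. □

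The three tests that [9] applies before solving an integer program follow at once.

**Corollary 1 (MSP1–MSP3) [9].**

1. *$M$ has no perfect phylogeny if some illegal minimal separator, or some mono-chromatic pair, is crossed by no legal minimal separator.*
2. *$M$ has a perfect phylogeny if all minimal separators are legal.*
3. *$M$ has a perfect phylogeny if the legal minimal separators form a parallel family that crosses every illegal minimal separator, or every mono-chromatic pair.*

*Proof.* In case 1, condition (b) or (c) fails. In case 2, the empty family satisfies (b). In case 3, the stated family satisfies (b) or (c). □

**Remark.** The conference paper [9] also states, without proof, a variant (MSPNN) in which the family is only required to separate every two taxa. This means that, for any two taxa, some member separates a node of one from a node of the other. We omit that variant because, as printed, its condition is not sufficient.

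Take $k=4$ and the rows $(1,1,1)$, $(1,2,2)$, $(2,1,3)$, $(2,2,4)$. The neighborhoods of the four nodes of character 3 are legal minimal separators. They are cliques, hence parallel, and together they separate every two taxa. However, any set separating the two nodes of character 1 contains both nodes of character 2. So (c) fails, and there is no perfect phylogeny.

## 3 Relation to Earlier Proofs

Theorem 1 is due to Gusfield, and only the proof is offered as new. His proof of MSP uses both directions of Buneman's theorem, extended to missing data, and both directions of the Parra–Scheffler theorem. His proof of MSPN uses two further facts about the separators defined by a clique-tree.

The argument above does not reprove these results. It never shows that a graph is chordal or that a triangulation is minimal. It identifies neither the maximal cliques nor the minimal separators of $G_Q$. That work is replaced by Lemma 2, applied once with $X=V\setminus\{u,v\}$ and once with $X$ read off an edge of the phylogeny. The phylogeny itself is never modified or assumed to be minimal.

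The closest earlier work to Lemma 2 is the theory of Parra and Scheffler [12] (see also [2,11]), which relates the minimal separators of $G_Q$ to those of $G$, and from which the statement of the lemma can be deduced. Carmeli, Kenig and Kimelfeld [5] use that theory to extend a parallel family, by computing a minimal triangulation of $G_Q$ and extracting its separators. Lemma 2 instead finds one new separator by intersecting $X$ with the chordless paths. We know of no earlier proof of Theorem 1 along these lines.

The remaining ingredients are standard:

- Lemma 1 is the usual symmetry argument [12].
- The fact that a chordless path cannot leave a clique and return to it is basic to decomposition by clique separators [7,14].
- Lemma 3 adapts the classical induction that glues trees along a clique [7], [6, Chapter 12].
- The set $L_s\cap L_t$ is the usual separator attached to an edge of a tree-decomposition [6, Chapter 12].
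- Imputing missing states by spreading them through the tree follows [9].
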